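# The Price of a Differentiable SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of the singular value decomposition (SVD) is unbounded near repeated singular values, which makes the SVD hard to use inside a trained network. We determine how small this derivative can be made when the factorization may have error $\epsilon$. For real $m\times n$ matrices of norm at most one, with $m\ge n\ge2$, the best expected Lipschitz constant of the orthogonal factors, in Frobenius norm and over all randomized algorithms, is
$$\widetilde\Theta\big(\epsilon^{-1}\min\{n,1/\epsilon\}^{1/2}\big).$$
In large dimension the price of differentiability is therefore $\epsilon^{-3/2}$. The upper bound needs no spectral gap and depends on the dimension only through logarithms. It is attained with $\log_2(1/\epsilon)+O(\log\log 2m)$ matrix products and two QR factorizations. The lower bound has no logarithmic loss and applies to every method, learned or not, whatever its running time. The same characterization holds for the symmetric eigendecomposition.

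## 1 Introduction

Singular vectors enter neural networks through structured layers, whitening and low-rank models (Ionescu et al., 2015). Training through them requires control of their derivative. Classical perturbation theory bounds it by the inverse of a spectral gap (Davis & Kahan, 1970), and nothing keeps that gap open during training.

Anonymous (n.d.) asks whether matrix inversion and the SVD can be computed both efficiently and differentiably. For the SVD, that paper proposes D-SVD, an unrolled iteration started from random orthogonal frames, and states that it needs no gap assumption. It proves a generalization bound for D-SVD, but bounds neither its accuracy nor its derivative with respect to the input. The derivative matters because a smooth map can be arbitrarily steep. This leaves a quantitative question.

*How large must the derivative of an $\epsilon$-accurate SVD be, and can an efficient method attain that value?*

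One line of earlier work keeps an accurate forward pass and regularizes the backward pass (Wang et al., 2021; Parkina et al., 2026). The resulting gradients are better behaved, but they are no longer the derivatives of the computed factors. Another line proves gap-free accuracy for randomized subspace iteration (Halko et al., 2011; Musco & Musco, 2015; Wang & Townsend, 2026), or shows that the low-rank approximation error is well conditioned (Drineas & Ipsen, 2019). These results do not control the motion of individual vectors.

Closest to us, Carmon et al. (2019) show that the projector onto one exponentially filtered Gaussian vector is smooth after averaging. Woodruff & Zhou (2026) bound the total change of an approximate principal subspace along a stream. Both concern one subspace. An SVD layer must return two complete orthonormal bases, aligned with each other and with signs chosen.

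Since gaps below $\epsilon$ need not be resolved, one might expect the answer to be $1/\epsilon$. This is false. A matrix can contain order $1/\epsilon$ separated pairs of singular values. Each pair forces sign changes, and we prove that no coordination between the pairs avoids an extra factor $\epsilon^{-1/2}$. Our contributions are as follows.

- We give a randomized SVD that is accurate on every input with high probability and has expected derivative $\widetilde O(\epsilon^{-1}\min\{n,1/\epsilon\}^{1/2})$ in every fixed direction.
- We prove that every randomized SVD has expected Lipschitz constant $\Omega(\epsilon^{-1}\min\{n,1/\epsilon\}^{1/2})$, even if it fails with probability $1/4$.
- We show that the first moment is the only one compatible with high-probability accuracy. Every higher moment must grow polynomially in the inverse failure probability.

## 2 Differentiable SVD

Let $m\ge n\ge2$ and $\mathcal B=\{A\in\mathbb R^{m\times n}:\|A\|\le1\}$, where $\|\cdot\|$ is the spectral norm. An *$\epsilon$-SVD* of $A$ is a triple $U\in\mathbb R^{m\times n}$, $\Sigma,V\in\mathbb R^{n\times n}$ with
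$$U^\top U=V^\top V=I,\qquad \Sigma\text{ diagonal},\qquad \|A-U\Sigma V^\top\|\le\epsilon .$$
We impose no order or sign on the entries of $\Sigma$. This only strengthens the lower bounds.

### 2.1 Deterministic Differentiable SVD

The familiar sign ambiguity of singular vectors rules out deterministic methods. We record this folklore fact in the form we need.

**Proposition 1** (Randomness Is Necessary). *For $\epsilon\le1/20$, no continuous map returns an $\epsilon$-SVD of every $A\in\mathcal B$.*

### 2.2 Randomized Differentiable SVD

A *randomized SVD* is a jointly measurable map from $A\in\mathcal B$ and a random seed to a triple $(U,\Sigma,V)$ with $U^\top U=V^\top V=I$ and $\Sigma$ diagonal. It is *$(\epsilon,\delta)$-accurate* if, for each $A$, it returns an $\epsilon$-SVD with probability at least $1-\delta$. It is *$L$-stable* if, using the same seed on both inputs,
$$\mathbb E\big[\|U(A)-U(A')\|_F+\|V(A)-V(A')\|_F\big]\le L\|A-A'\|_F\qquad(A,A'\in\mathcal B).$$
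This is Lipschitz continuity under shared randomness, as studied for graph algorithms by Kumabe & Yoshida (2023).

For a tall matrix $Z$, let $\operatorname{orth}(Z)$ be its Gram–Schmidt orthonormalization. For a square matrix, orthonormalize all columns but the last, and complete the result to an orthogonal matrix of determinant one.

**Algorithm 1** (Randomized differentiable SVD)

*Input:* $A\in\mathcal B$ and a power of two $T$. *Seed:* a standard Gaussian matrix $G\in\mathbb R^{(m+n)\times n}$.

1. Form $H=H(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}$.
2. Compute $\begin{bmatrix}X\\Y\end{bmatrix}=(I+H/2)^T\,G$ by repeated squaring, where $X$ has $m$ rows.
3. Return $U=\operatorname{orth}(X)$, $V=\operatorname{orth}(Y)$, and the diagonal part $\Sigma$ of $U^\top AV$.

**Discussion 1.** Step 2 is the classical block power method. Because $X$ and $Y$ come from the same block, $U$ and $V$ stay aligned inside clusters of singular values. The algorithm never divides by a singular value.

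**Discussion 2.** Our results are in exact arithmetic. The matrix in Step 2 can be very ill conditioned. One may instead multiply by $I+H/2$ a total of $T$ times and orthonormalize the stacked block after each step. This multiplies $X$ and $Y$ on the right by an upper triangular matrix with positive diagonal, so the output is unchanged.

## 3 Extension to the Symmetric Eigendecomposition

For symmetric $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, we require $U=V$. Take an $n\times n$ Gaussian seed $G$, and let
$$V=\text{the Gram–Schmidt orthonormalization of }(I+A/2)^T\,G,\tag{1}$$
with $\Sigma$ the diagonal part of $V^\top AV$. Whenever $G$ is invertible, this map is analytic at every input. Accuracy and stability are defined as before, over symmetric inputs.

## 4 Main Results

Throughout, $C$ and $c$ are positive absolute constants. All proofs are in the appendix.

### 4.1 Upper Bound

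**Theorem 1** (Gap-Free Accuracy and Stability). *Let $0<\epsilon,\delta<1$, and let $T$ be the least power of two with $T\ge432\,\epsilon^{-1}\log(2m/\delta)$. Put*
$$L=C\,T\sqrt{\min\{n,T\}\,\log(2m)} .$$

*(i) Algorithm 1 is $(\epsilon,\delta)$-accurate. On the same event, the entries of $\Sigma$ are within $\epsilon$ of the ordered singular values of $A$, up to the sign of the last entry.*

*(ii) Fix $A,A'\in\mathcal B$. Almost surely, the output is analytic along the whole segment $A+s(A'-A)$, $0\le s\le1$. At every $s$, its derivative satisfies*
$$\mathbb E\big[\|\dot U\|_F+\|\dot V\|_F\big]\le L\|A'-A\|_F .$$
*In particular, Algorithm 1 is $L$-stable.*

*(iii) With $m=n$, the eigendecomposition (1) is $(\epsilon,\delta)$-accurate and $CT\sqrt{\min\{n,T\}}$-stable.*

**Remark 1.** We have $\|\dot\Sigma\|_F\le\|\dot A\|_F+\|\dot U\|_F+\|\dot V\|_F$. Hence any $1$-Lipschitz loss of $(U,\Sigma,V)$, averaged over the seed, is an $O(L)$-Lipschitz function of $A$. This includes repeated and zero singular values. The theorem concerns directions chosen independently of the seed. It does not bound the operator norm of the Jacobian for a given seed.

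### 4.2 Lower Bound

**Theorem 2** (Lower Bound for All Methods). *Let $0<\epsilon\le1/20$, $0<\delta\le1/4$ and $1\le p<\infty$. Suppose that an $(\epsilon,\delta)$-accurate randomized SVD, or symmetric eigendecomposition, satisfies*
$$\big(\mathbb E\|V(A)-V(A')\|_F^p\big)^{1/p}\le L\|A-A'\|_F$$
*for all inputs $A,A'$. Then*
$$L\ge c\,\delta^{-(1-1/p)}\,\epsilon^{-1}\sqrt{\min\{n,1/\epsilon\}} .$$

**Corollary 1** (The Price of Differentiability). *For $\epsilon\le1/20$ and $\delta\le1/4$, the infimum $L^*$ of the stability constants of $(\epsilon,\delta)$-accurate randomized SVDs satisfies*
$$c\,\frac{\sqrt{\min\{n,1/\epsilon\}}}{\epsilon}\ \le\ L^*\ \le\ C\log^2\!\Big(\frac{2m}{\delta}\Big)\frac{\sqrt{\min\{n,1/\epsilon\}}}{\epsilon}.$$
*The same holds for the symmetric eigendecomposition.*

**Remark 2.** The proof of Theorem 2 uses accuracy only on average over one explicit distribution of matrices. These matrices all have the same singular values, and the nonzero ones are $10\epsilon$ apart. Training on that distribution therefore cannot beat the bound, whatever the depth or the amount of data.

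**Remark 3.** For $p=2$, Theorem 2 forces a factor $\delta^{-1/2}$. So Theorem 1, which is polylogarithmic in $1/\delta$, cannot follow from a second-moment estimate alone. Our proof confines the heavy tails to $O(T)$ columns and treats those by a separate first-moment argument.

## 5 Conclusion

We determined the optimal sensitivity of a real approximate SVD up to a factor $\log^2(2m/\delta)$, and showed that logarithmically many matrix products and two QR factorizations attain it. It remains open to find the exact logarithmic factors, to match the lower bound for $p>1$, and to analyze the backward pass in finite precision.

## References

Anonymous. Fast and differentiable matrix inverse and its extension to SVD. Manuscript under double-blind review, n.d.

Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In *COLT*, 2019.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

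P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. *SIAM J. Matrix Anal. Appl.*, 2019.

A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 1995.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

C. Ionescu, O. Vantzos, and C. Sminchisescu. Matrix backpropagation for deep networks with structured layers. In *ICCV*, 2015.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In *FOCS*, 2023.

C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *NeurIPS*, 2015.

Y. Ouyang, D. Spector, and C. B. Stockdale. A dimension-free weak-type (1,1) bound for the vector Riesz transform. Preprint, 2026.

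U. Parkina, A. Tsyganov, S. Kudriashov, S. Samsonov, and M. Rakhuba. Fast differentiable SVD on GPU via polar decomposition. arXiv:2609.32505, 2026.

C. Wang and A. Townsend. Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191, 2026.

W. Wang, Z. Dang, Y. Hu, P. Fua, and M. Salzmann. Robust differentiable SVD. arXiv:2104.03821, 2021.

D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

## Appendix

## A Notation

"Gaussian" means having independent standard normal entries. We write $Z_k$ for the first $k$ columns of $Z$, and $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$. In a factorization $Z=QR$, the triangular factor has positive diagonal. For a fixed matrix $\Delta$ and a Gaussian vector $g$, Jensen's inequality gives
$$\sqrt{2/\pi}\,\|\Delta\|_F\le\mathbb E\|\Delta g\|\le\|\Delta\|_F.\tag{2}$$

The logarithmic mean $\operatorname{lm}(x,y)=\int_0^1x^sy^{1-s}\,ds$ is homogeneous and increasing in both arguments. For $x\ge y>0$,
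$$\operatorname{lm}(x,y)\le\min\Big\{x,\ \frac{2x}{1+\log(x/y)}\Big\}.\tag{3}$$

Along a curve $Z=QR$ of matrices of full column rank, $\dot ZR^{-1}=\dot Q+Q\dot RR^{-1}$. Here $Q^\top\dot Q$ is skew and $\dot RR^{-1}$ is upper triangular. Hence
$$\|\dot Q\|_F\le\sqrt2\,\|\dot ZR^{-1}\|_F.\tag{4}$$
If $Z$ is square and $K=Q^\top\dot ZR^{-1}$, the same identity gives
$$\|\dot Q_n\|_F^2\le2\sum_{b\le n}\sum_{a>b}K_{ab}^2.\tag{5}$$

## B Omitted Proofs for the Upper Bound

### B.1 General Analysis

Let $N\ge r\ge2$, let $D=\operatorname{diag}(d_1,\dots,d_r)$ have positive entries, and let $M=[D\ \ 0]\in\mathbb R^{r\times N}$. Set $d_j=0$ for $j>r$. Let $G\in\mathbb R^{N\times r}$ be Gaussian and write $Z=MG=QR$. Put $P_k=Q_kQ_k^\top$, and let $R_{[k]}$ be the leading $k\times k$ block of $R$.

For $S\in\mathbb R^{N\times N}$ define $K(S)=Q^\top MSGR^{-1}$. Its submatrix with rows $>k$ and columns $\le l$ satisfies
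$$\|K(S)_{>k,\le l}\|_F=\|(I-P_k)MSG_lR_{[l]}^{-1}\|_F .$$

The first lemma is a duality argument of Crofton type (compare Edelman & Kostlan, 1995).

**Lemma 1** (First Moment at One Cut). *For $1\le k<r$, we have $\mathbb E\|K(S)_{>k,\le k}\|_F\le\sqrt{\pi/2}\,\|S\|_F$.*

*Proof.* Let $\Delta=(I-P_k)MSG_kR_{[k]}^{-1}$. Take an independent Gaussian $G'\in\mathbb R^{r\times k}$ and define
$$\zeta=\operatorname{tr}\big[(G'^\top MG_k)^{-1}G'^\top MSG_k\big].$$
We compute the tail of $\zeta$ in two ways.

Condition on $G$ and put $\Gamma=G'^\top Q_k$. Then
$$\zeta=\operatorname{tr}\big(Q_k^\top MSG_kR_{[k]}^{-1}\big)+\operatorname{tr}\big(\Gamma^{-1}G'^\top\Delta\big).$$
The first term is constant. The matrix $\Gamma$ is Gaussian and independent of $G'^\top\Delta$, because $Q_k^\top\Delta=0$. So the second term has the law of $\xi\|\Delta\Gamma^{-1}\|_F$, with $\xi$ an independent standard normal. Lemma 4 and Fatou's lemma give
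$$\liminf_{t\to\infty}t\,\mathbb P(|\zeta|>t)\ge\nu_k\,\mathbb E\|\Delta g\|.$$

Now condition on $G'$ and write $M^\top G'=Q'R'$. Transposing inside the trace gives
$$\zeta=\operatorname{tr}\big(Q'^\top S^\top Q'\big)+\operatorname{tr}\big((G_k^\top Q')^{-1}G_k^\top\Delta'\big),\qquad \Delta'=(I-Q'Q'^\top)S^\top Q'.$$
This has the same form, with $\|\Delta'\|_F\le\|S\|_F$ and a constant term of size at most $\sqrt k\|S\|_F$. Lemma 4 and dominated convergence give
$$\lim_{t\to\infty}t\,\mathbb P(|\zeta|>t)=\nu_k\,\mathbb E\|\Delta'g\|\le\nu_k\|S\|_F.$$
Compare the two limits and use (2). $\square$

For $0<k<r$, define $\gamma_k>0$ by
$$\sum_{i\le r}\frac{d_i^2}{d_i^2+\gamma_k}=k.$$
Set $\gamma_k=\infty$ for $k\le0$ and $\gamma_k=0$ for $k\ge r$. The sequence is nonincreasing. For $0<k<r$, let $g_j^\top$ denote row $j$ of $G_k$, and define
$$\alpha_i(k)=d_i^2(I-P_k)_{ii},\qquad\beta_j(k)=g_j^\top(Z_k^\top Z_k)^{-1}g_j .$$

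**Lemma 2** (Second Moments after a Shift). *With the convention $1/0=\infty$,*
$$\|\beta_j(k)\|_{L^2}\le12\min\{d_j^{-2},\gamma_{k+5}^{-1}\},\qquad\|\alpha_i(k)\|_{L^2}\le12\min\{d_i^2,\gamma_{k-5}\}.$$

*Proof.* For $j\le r$ we have $\beta_j(k)=(P_k)_{jj}/d_j^2\le d_j^{-2}$. For the other bound on $\beta_j$, assume $\gamma=\gamma_{k+5}>0$. In this proof, sums run over $i\le r$ with $i\ne j$. Put
$$t_i=d_i^2/\gamma,\qquad\pi_i=\frac{t_i}{1+t_i},\qquad\theta_i=\min\{1,2t_i\},\qquad\rho=\sum(\theta_i-\pi_i)>0.$$
Then $\sum\pi_i\ge k+4$. Checking $t_i\le1/2$ and $t_i\ge1/2$ separately shows that $\theta_i^2/t_i\le4(\theta_i-\pi_i)$.

Lay intervals of lengths $\theta_i$ end to end, and let $J$ be the set of those hit by an independent uniform shift of the integer lattice. Then $\mathbb P(i\in J)=\theta_i$, and always $|J|\ge\sum\theta_i-1\ge k+3+\rho$. Define
$$W=\sum t_ig_ig_i^\top,\qquad W_J=\sum_{i\in J}\frac{t_i}{\theta_i}g_ig_i^\top,$$
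so that $W=\mathbb E_JW_J$. Let $G_J$ have rows $g_i^\top$ for $i\in J$. The trace of the inverse is convex, and the pseudo-inverse is the left inverse of least Frobenius norm. Therefore
$$\operatorname{tr}W^{-1}\le\mathbb E_J\operatorname{tr}W_J^{-1}\le\mathbb E_J\sum_{i\in J}\frac{\theta_i}{t_i}\|G_J^\dagger e_i\|^2 .$$

Fix $J$. Then $\|G_J^\dagger e_i\|^2=v^\top(G_J^\top G_J)^{-1}v$, where $v$ is a row of the orthogonal polar factor of $G_J$. This row is independent of $G_J^\top G_J$ and has the law of $k$ coordinates of a uniform unit vector in $\mathbb R^{|J|}$. In any orthonormal basis, each squared coordinate of $v$ has $L^2$ norm at most $\sqrt3/|J|$.

Each diagonal entry of $(G_J^\top G_J)^{-1}$ has the law of $1/\chi^2_{|J|-k+1}$, whose $L^2$ norm is at most $1/(|J|-k-3)\le1/\rho$. Hence $\|G_J^\dagger e_i\|^2$ has $L^2$ norm at most $\sqrt3/\rho$. Minkowski's inequality gives
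$$\|\operatorname{tr}W^{-1}\|_{L^2}\le\frac{\sqrt3}{\rho}\sum\frac{\theta_i^2}{t_i}\le4\sqrt3 .$$
Finally, $\beta_j(k)\le g_j^\top W^{-1}g_j/\gamma$, and $g_j$ is independent of $W$. Thus $\|\beta_j(k)\|_{L^2}\le\sqrt3\cdot4\sqrt3/\gamma=12/\gamma$.

For $\alpha_i$, the orthogonal complement of the range of $Z_k$ has the law of the range of $D^{-1}\tilde G$, with $\tilde G\in\mathbb R^{r\times(r-k)}$ Gaussian. So $\alpha_i(k)$ has the law of $\beta_i(r-k)$ formed with $D^{-1}$. The thresholds for $D^{-1}$ are $\tilde\gamma_l=1/\gamma_{r-l}$, and the bound follows. $\square$

**Proposition 2** (Motion of the Whole Frame). *Let $T\ge1$ and $1\le d_i\le e^T$ for $i\le r$. Suppose $\dot Z=FG$, where*
$$|F_{ij}|\le c_{ij}\operatorname{lm}\big(d_i,\max\{d_j,1\}\big),\qquad\sum c_{ij}^2\le1 .$$
*Then for $n\le r$,*
$$\mathbb E\|\dot Q_n\|_F\le C\sqrt{\log(2r)}\,\sqrt{\min\{n,\,T+\log(2r)\}}.$$
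*If $N=r$, the factor $\sqrt{\log(2r)}$ can be dropped.*

*Proof.* **Reduction.** The entries of $F$ with $d_j\ge d_i$ contribute $BZ$ to $\dot Z$, where $B_{ij}=F_{ij}/d_j$. By (3), $\|B\|_F\le1$. By (4), they contribute at most $\sqrt2$ to $\|\dot Q\|_F$.

The other entries contribute $MSG$, where $S_{ij}=F_{ij}/d_i$ is supported on pairs with $d_i>d_j$. Put
$$\omega_{ij}=1+\log\frac{d_i}{\max\{d_j,r^{-1/2}\}},\qquad\Omega^2=\sum S_{ij}^2\,\omega_{ij}.$$
By (3), $\Omega^2\le C\log(2r)$, and $\Omega^2\le4$ if $N=r$. By (5), it remains to bound the strictly lower triangular part of $K(S)$ in the first $n$ columns.

Flipping row $i$ of $G$ by a sign $\varepsilon_i$ preserves the law of $G$ and all the $\alpha_i$ and $\beta_j$. It acts on $K(S)$ by replacing $S_{ij}$ with $\varepsilon_i\varepsilon_jS_{ij}$. Each unordered pair occurs at most once in the support of $S$, so averaging over the signs removes all cross terms. Lemma 2 and Cauchy–Schwarz give
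$$\begin{aligned}\mathbb E\|K(S)_{>k,\le l}\|_F^2&=\sum S_{ij}^2\,\mathbb E[\alpha_i(k)\beta_j(l)]\\&\le144\sum S_{ij}^2\min\{d_i^2,\gamma_{k-5}\}\min\{d_j^{-2},\gamma_{l+5}^{-1}\}.\end{aligned}\tag{6}$$
The same holds when any entries of $S$ are replaced by zero.

Partition $\{1,\dots,r-1\}$ into *levels* $I_t=\{b:2^t\le\gamma_b<2^{t+1}\}$. Each level is an interval of indices. The equation defining $\gamma_b$ gives $1/r\le\gamma_b\le re^{2T}$, so at most $C(T+\log 2r)$ levels are nonempty. Call the first five and last five indices of each level *boundary* indices, and the others *interior*.

**Interior columns.** Let $k$ and $l$ be the least and greatest interior indices of $I_t$, if there are any. The entries below the diagonal in these columns lie in $K(S)_{>k,\le l}$, and $k-5$ and $l+5$ both lie in $I_t$. The weight of $S_{ij}^2$ in (6) is therefore at most
$$C\min\{1,\ d_i^2/2^t,\ 2^t/d_j^2\}.$$
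Summing over $t$ with $2^{t+1}>1/r$ gives at most $C\omega_{ij}$. So all interior columns together have expected squared norm at most $C\Omega^2$.

**Boundary columns.** Let $\mathcal R$ be the set of boundary indices $b\le n$. Then $|\mathcal R|\le C\min\{n,T+\log 2r\}$. Call a pair $(i,j)$ *active at $b$* if
$$\gamma_{b+5}\le d_i^2\quad\text{and}\quad d_j^2\le\gamma_{b-5}.$$
Let $S^{(b)}$ be the restriction of $S$ to these pairs.

Apply (6) with $k=l=b$ to $S-S^{(b)}$. If $\gamma_{b+5}>d_i^2$, the weight of the pair is at most $144\,d_i^2/\gamma_{b+5}$. In that case $b+5$ is among the first ten indices of its level, since otherwise $b$ would be interior. So these weights sum over $b\in\mathcal R$ to at most $C$, by a geometric series. If $\gamma_{b-5}<d_j^2$, the weight is at most $144\,\gamma_{b-5}/d_j^2$, and the same argument applies. Hence
$$\sum_{b\in\mathcal R}\mathbb E\|K(S-S^{(b)})_{>b,\le b}\|_F^2\le C\|S\|_F^2\le C\Omega^2 .$$

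For a fixed pair, all but at most ten of the indices $b$ at which it is active satisfy $\max\{d_j^2,1/r\}\le\gamma_b\le d_i^2$. Each level has at most ten boundary indices, so the pair is active at no more than $C\omega_{ij}$ members of $\mathcal R$. Lemma 1 and Cauchy–Schwarz give
$$\sum_{b\in\mathcal R}\mathbb E\|K(S^{(b)})_{>b,\le b}\|_F\le C\sqrt{|\mathcal R|}\Big(\sum_{b\in\mathcal R}\|S^{(b)}\|_F^2\Big)^{1/2}\le C\sqrt{|\mathcal R|}\;\Omega .$$
Adding the interior, inactive and active contributions completes the proof. $\square$

### B.2 Proof of Theorem 1

Let $f(\lambda)=(1+\lambda/2)^T$. On $[-1,1]$, this function is positive, increasing and convex, with $f(0)=1$ and $T/3\le(\log f)'\le T$. Its divided differences are therefore nonnegative and nondecreasing in both arguments, and
$$f[\lambda,\mu]\le T\operatorname{lm}(f(\lambda),f(\mu)).\tag{7}$$

**Normal form.** Fix $A$, with singular values $\sigma_1\ge\dots\ge\sigma_n$, and set $\sigma_j=0$ for $n<j\le m$. Work in its singular bases, so that $A=\begin{bmatrix}\Lambda\\0\end{bmatrix}$ with $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. At a fixed input we may replace $\operatorname{orth}$ by Gram–Schmidt. Almost surely this changes only the signs of last columns, which affects neither $U\Sigma V^\top$ nor the norms of the derivatives.

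The space $\mathbb R^{m+n}$ splits into orthogonal $H$-invariant *blocks*. For $j\le n$, block $j$ is spanned by $(e_j,0)$ and $(0,e_j)$ and has eigenvalues $\pm\sigma_j$. For $j>n$, it is spanned by $(e_j,0)$ and has eigenvalue $0$.

To study $V$, take $r=n$ and $p_i=(0,e_i)$. To study $U$, take $r=m$ and $p_i=(e_i,0)$, and append $m-n$ independent Gaussian columns to the seed. The extra columns do not affect the first $n$ Gram–Schmidt vectors. In both cases put
$$d_i=\|f(H)p_i\|=\Big(\frac{f(\sigma_i)^2+f(-\sigma_i)^2}{2}\Big)^{1/2},\qquad z_i=f(H)p_i/d_i\qquad(i\le r).$$
Since $f^2$ is convex, the $d_i$ are nonincreasing in $i$, and
$$\max\{1,f(\sigma_i)/\sqrt2\}\le d_i\le f(\sigma_i)\le e^T.\tag{8}$$

Complete $z_1,\dots,z_r$ to an orthonormal basis of $\mathbb R^{m+n}$, adding at most one vector in each block. Let $\hat G$ be the Gaussian matrix with rows $z_j^\top G$. The matrix to be orthonormalized is then $Z=[D\ \ 0]\hat G$, as in Section B.1.

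**Proof of (ii).** Along a direction $\dot A$, we have $\dot Z=F\hat G$, where $F_{ij}=p_i^\top\big(\tfrac{d}{ds}f(H)\big)z_j$. In an eigenbasis of $H$, the derivative of $f(H)$ has entries $f[\lambda_a,\lambda_b]\dot H_{ab}$. Let $h_{il}$ be the Frobenius norm of the $(i,l)$ block of $\dot H$, so that $\sum h_{il}^2=2\|\dot A\|_F^2$. For $j\le r$, (7) and (8) give
$$|F_{ij}|\le h_{ij}f[\sigma_i,\sigma_j]\le\sqrt2\,T\,h_{ij}\operatorname{lm}(d_i,d_j).$$

Now let $j>r$, with $z_j$ in block $l$. If $l\le n$, then $z_j\perp z_l$, so its component on the eigenvector $(e_l,e_l)/\sqrt2$ has size at most $f(-\sigma_l)/f(\sigma_l)\le1/f(\sigma_l)$. Its other component belongs to the eigenvalue $-\sigma_l\le0$. If $l>n$, only the eigenvalue $0$ occurs. In both cases,
$$|F_{ij}|\le h_{il}\Big(\frac{f[\sigma_i,\sigma_l]}{f(\sigma_l)}+f[\sigma_i,0]\Big)\le2T\,h_{il}\operatorname{lm}(f(\sigma_i),1)\le2\sqrt2\,T\,h_{il}\operatorname{lm}(d_i,1).$$
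Proposition 2, rescaled by $CT\|\dot A\|_F$, now gives the derivative bound, because $T\ge\log(2m)$.

The map $\operatorname{orth}$ is analytic unless a matrix with more rows than columns loses rank. Such matrices form a finite union of manifolds of codimension at least two. Since $f(H)$ is invertible, the map from $(s,G)$ to the relevant matrix is a submersion. The bad pairs $(s,G)$ therefore have codimension at least two, and their projection to $G$ has measure zero. This proves analyticity along the segment. Integrating the derivative bound in $s$ gives $L$-stability.

**Proof of (i).** Use the normal form for $V$, so that $Y=D\Gamma$ with $\Gamma\in\mathbb R^{n\times n}$ Gaussian. Put $\kappa=(2m/\delta)^3$. Each row of the inverse of a $k\times k$ Gaussian matrix has norm distributed as $1/|\xi|$, with $\xi$ standard normal. So the inverse has norm above $\kappa$ with probability at most $k^{3/2}/\kappa$. By a union bound and Markov's inequality, with probability at least $1-\delta$,
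$$\|\Gamma\|\le\|G\|_F\le\kappa\quad\text{and}\quad\|\Gamma_{[k]}^{-1}\|\le\kappa\ \text{ for all }k\le n,$$
where $\Gamma_{[k]}$ is the leading $k\times k$ block. Assume this event and set $\tau=9\log(\kappa)/T$. Then
$$xe^{-Tx/3}\le\tau\kappa^{-3}\qquad\text{for }x\ge\tau.\tag{9}$$

*The matrix $V$ nearly commutes with $\Lambda$.* The least singular value of $Y_k$ is at least $d_k/\kappa$. From $V_k=Y_kR_{[k]}^{-1}$ we get $|V_{ik}|\le\kappa^2d_i/d_k$. For $i<k$, the vector $Y_{k-1}\Gamma_{[k-1]}^{-1}e_i/d_i$ is within $\kappa^2d_k/d_i$ of $e_i$ and is orthogonal to column $k$ of $V$. So $|V_{ik}|\le\kappa^2d_k/d_i$ in that case. By (8), for all $i$ and $k$,
$$|V_{ik}|\le\sqrt2\,\kappa^2e^{-T|\sigma_i-\sigma_k|/3}.$$

Round each $\sigma_i$ down to a multiple $\sigma_i'$ of $\tau$, giving a matrix $\Lambda'$. The entries of $\Lambda'V-V\Lambda'$ with $\sigma_i'-\sigma_k'=\tau$ form $\tau$ times a direct sum of submatrices of $V$, which has norm at most $\tau$. The same holds for $-\tau$. By (9), every other entry is at most $2\sqrt2\,\tau/\kappa$ in size, so those entries together have norm at most $\tau$. Since $\|\Lambda-\Lambda'\|\le\tau$,
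$$\|\Lambda V-V\Lambda\|\le5\tau.\tag{10}$$

*The matrix $U$ is aligned with $V$.* Pad $Y$ and $V$ with $m-n$ zero rows to obtain $\tilde Y$ and $\tilde V$. Row $i$ of $X-\tilde Y$ is $f(-\sigma_i)(e_i,-e_i)^\top G$ for $i\le n$, and $(e_i,0)^\top G$ otherwise. Hence $\|X-\tilde Y\|_F\le\sqrt2\,\kappa$.

Suppose $\sigma_k\ge\tau$. Then $d_k\ge\kappa^3/\sqrt2$, so every matrix on the segment from $\tilde Y_k$ to $X_k$ has least singular value at least $d_k/(2\kappa)$. Integrating (4) and using (8) and (9),
$$\sigma_k\|(U-\tilde V)e_k\|\le4\kappa^2\sigma_k/d_k\le6\tau/\kappa .$$
These columns of $(U-\tilde V)\Lambda$ together have norm at most $\tau$. The columns with $\sigma_k<\tau$ together have norm at most $2\tau$.

With (10), this gives $\|AV-U\Lambda\|\le8\tau$. Hence $\|\Sigma-\Lambda\|\le8\tau$ and $\|A-U\Sigma V^\top\|\le16\tau\le\epsilon$.

**Proof of (iii).** In an eigenbasis of $A$, with eigenvalues $\lambda_i$ in decreasing order, we have $Z=DG$ with $d_i=f(\lambda_i)$, and $F_{ij}=f[\lambda_i,\lambda_j]\dot A_{ij}$. The proof of (10) applies unchanged and gives the accuracy. After dividing $Z$ and $F$ by $\min_id_i$, all weights lie in $[1,e^{2T}]$. Stability follows from (7) and the case $N=r$ of Proposition 2. $\square$

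## C Omitted Proofs for the Lower Bounds

### C.1 General Analysis

Let $\theta$ be uniform on the torus $\mathbb T^q=(\mathbb R/2\pi\mathbb Z)^q$, and write $\mathrm D$ for the Jacobian in $\theta$. The next lemma measures the cost of changing $q$ signs around $q$ independent loops.

It is related to the tiling problem of Kindler et al. (2008), where walls of total area $O(\sqrt q)$ cut all noncontractible loops. Our cost also charges for the number of signs that change at a wall, and the lemma shows that the saving then disappears.

**Lemma 3** (Cost of Sign Changes). *Let $b:\mathbb T^q\to[-1,1]^q$ be a random smooth map, independent of $\theta$, with $b_l(\,\cdot+\pi e_l)=-b_l$ for each $l$. Suppose that, with probability at least $1/2$, both $b(\theta)\in\{\pm1\}^q$ and $\mathrm Db(\theta)=0$. Then $\mathbb E\|\mathrm Db(\theta)\|_F\ge q/240$.*

*Proof.* Write $\mathcal J=\mathbb E\|\mathrm Db\|_F$ and assume it is finite. It is positive, since a constant $b$ would have to vanish. Put $s=\sqrt q/(8\mathcal J)$ and $\tilde b(\theta)=\mathbb E_g\,b(\theta+sg)$, with $g$ Gaussian. By translation invariance and (2),
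$$\mathbb E\|\tilde b-b\|\le s\mathcal J=\sqrt q/8 .$$
By Markov's inequality, there is an event of probability at least $1/4$ on which $\mathrm Db=0$ and $\langle b,\tilde b\rangle>q/2$.

Since $\nabla\tilde b_l=\mathbb E_g[g\,b_l(\theta+sg)]/s$, we have $\|\nabla\tilde b_l\|\le1/s$ everywhere. Define
$$\psi_l(\theta)=-\frac12\int_0^\pi\tilde b_l(\theta+ue_l)\,du,\qquad\Phi_l=b_l\psi_l .$$
Then $|\psi_l|\le\pi/2$ and $\|\nabla\psi_l\|\le\pi/(2s)$, so
$$\mathbb E\|\mathrm D\Phi\|_F\le\frac\pi2\mathcal J+\frac{\pi\sqrt q}{2s}\le15\mathcal J .$$

The sign condition gives $\partial_l\psi_l=\tilde b_l$. On the event above, therefore, $\operatorname{div}\Phi=\langle b,\tilde b\rangle>q/2$. Apply Lemma 5 to each realization of $\Phi$ and average. This gives $1/4\le60\mathcal J/q$. $\square$

### C.2 Proofs of Proposition 1 and Theorem 2

**The hard family.** Let $q=\min\{\lfloor n/2\rfloor,\lfloor1/(20\epsilon)\rfloor\}$, so that $q\ge\min\{n,1/\epsilon\}/40$. For $\theta\in\mathbb T^q$, put $w_l=\cos\theta_l\,e_{2l-1}+\sin\theta_l\,e_{2l}$, and let $\Pi_l$ project onto $\operatorname{span}\{e_{2l-1},e_{2l}\}$. Define
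$$A(\theta)=10\epsilon\sum_{l\le q}\big((2l-1)\Pi_l+w_lw_l^\top\big),$$
padded with zeros to size $m\times n$. This matrix lies in $\mathcal B$ and is symmetric when $m=n$. It is $\pi$-periodic in each $\theta_l$, and
$$\|A(\theta)-A(\theta')\|_F\le15\epsilon\|\theta-\theta'\|.$$

**Claim 1.** *In any $\epsilon$-SVD of $A(\theta)$, for each $l$ some column $v_k$ of $V$ satisfies $|\langle v_k,w_l\rangle|\ge0.98$.*

*Proof.* The vector $x=(w_l,w_l)/\sqrt2$ is an eigenvector of $H(A(\theta))$. Its eigenvalue $20\epsilon l$ is simple and at distance at least $10\epsilon$ from the others. By Weyl's inequality, $\tilde H=H(U\Sigma V^\top)$ has one eigenvalue within $\epsilon$ of $20\epsilon l$, and all others at distance at least $9\epsilon$. That eigenvalue is nonzero, so its eigenvector is $(\pm u_k,v_k)/\sqrt2$ for some $k$.

Since $\|(\tilde H-20\epsilon l)x\|\le\epsilon$, the component of $x$ orthogonal to this eigenvector has norm at most $1/9$. Thus $(1+|\langle v_k,w_l\rangle|)/2\ge\sqrt{80/81}$. $\square$

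For the output $V$ on input $A(\theta)$, define
$$a_l(\theta)=\sum_k\langle v_k,w_l\rangle\,|\langle v_k,w_l\rangle| .$$
Then $|a_l|\le1$ and $a_l(\theta+\pi e_l)=-a_l(\theta)$. By Claim 1, whenever the output is an $\epsilon$-SVD, $|a_l|\ge2(0.98)^2-1>0.9$ for all $l$.

**Proof of Proposition 1.** For a continuous map that always succeeds, $a_1$ would be continuous, change sign, and never vanish. This is impossible. $\square$

**Proof of Theorem 2.** We first show that $\epsilon L\ge1/200$. Take $\theta=0$ and $\theta'=(\pi/4)e_1$, and use primes for quantities at $\theta'$. With probability at least $1/2$, both outputs are accurate.

On that event, the column $v_k$ given by Claim 1 for $w_1$ satisfies $0.55\le|\langle v_k,w_1'\rangle|\le0.84$. Every column of $V'$ has inner product with $w_1'$ of size at least $0.98$ or at most $0.2$. So $\|V-V'\|_F\ge0.14$, and $15\epsilon L\cdot\pi/4\ge0.07$, as required.

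For arbitrary $\theta$ and $\theta'$, Cauchy–Schwarz gives $|a_l-a_l'|\le2\|V^\top w_l-V'^\top w_l'\|$. The $w_l$ are orthonormal, so $\|a-a'\|\le2\|V-V'\|_F+2\|\theta-\theta'\|$. Hence
$$\big\|\,\|a(\theta)-a(\theta')\|\,\big\|_{L^p}\le\ell\,\|\theta-\theta'\|,\qquad\ell=30\epsilon L+2\le430\,\epsilon L.\tag{11}$$

The map $a$ may be discontinuous, so we smooth it. Let $\bar a(\theta)=\mathbb E_g\,a(\theta+\eta g)$ for a small $\eta>0$. Take a smooth odd $\chi:\mathbb R\to[-1,1]$ with $|\chi'|\le3$ and $\chi=1$ on $[1/2,\infty)$, and set $b_l=\chi(\bar a_l)$. Then $b$ is smooth and satisfies the sign condition of Lemma 3.

Let $\theta$ be uniform and independent of the seed. On the event $\mathcal G=\{\min_l|\bar a_l(\theta)|>1/2\}$, we have $b\in\{\pm1\}^q$ and $\mathrm Db=0$. By (11), for small enough $\eta$,
$$\mathbb P(\mathcal G^c)\le\delta+\mathbb P(\|\bar a-a\|>0.4)\le\delta+2.5\,\ell\eta\sqrt q\le2\delta\le1/2 .$$

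By (11), Minkowski's inequality and Fatou's lemma, $\big\|\,\|\mathrm D\bar a\,x\|\,\big\|_{L^p}\le\ell\|x\|$ for each fixed $x$. Averaging over Gaussian $x$ and using (2) gives $\big\|\,\|\mathrm D\bar a\|_F\big\|_{L^p}\le\sqrt{\pi/2}\,\ell\sqrt q$. Since $\mathrm Db$ vanishes on $\mathcal G$, Lemma 3 and Hölder's inequality yield
$$\frac q{240}\le\mathbb E\|\mathrm Db\|_F\le4\,\ell\sqrt q\,(2\delta)^{1-1/p}.$$
Substituting $\ell\le430\,\epsilon L$ proves the theorem. $\square$

For Remark 2, suppose that the failure probability is at most $\delta$ only on average over uniform $\theta$. Then the first step holds with $\theta$ uniform and $\theta'=\theta+(\pi/4)e_1$, and the rest of the proof is unchanged. Corollary 1 combines Theorem 1 with the case $p=1$ of Theorem 2.

## D Auxiliary Lemmas

**Lemma 4** (Tail of an Inverse Gaussian Matrix). *Let $\Gamma\in\mathbb R^{k\times k}$, $g\in\mathbb R^k$ and $\xi\in\mathbb R$ be independent and Gaussian. For a fixed scalar $x$ and a fixed matrix $\Delta$ with $k$ columns, put $\zeta=x+\xi\|\Delta\Gamma^{-1}\|_F$. There are constants $\nu_k,C_k>0$, depending only on $k$, such that*
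$$\lim_{t\to\infty}t\,\mathbb P(|\zeta|>t)=\nu_k\,\mathbb E\|\Delta g\|,\qquad\sup_{t>0}t\,\mathbb P(|\zeta|>t)\le C_k(|x|+\|\Delta\|_F).$$

*Proof.* The singular values $s_1\ge\dots\ge s_k\ge0$ of $\Gamma$ have joint density proportional to $e^{-\sum s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)$. Hence $\mathbb P(s_k<\eta)/\eta$ is bounded and has a positive limit as $\eta\to0$, while $\mathbb P(s_{k-1}<\eta)=O(\eta^2)$. The last right singular vector $v$ may be taken uniform on the sphere and independent of the singular values. Moreover,
$$\frac{\|\Delta v\|}{s_k}\le\|\Delta\Gamma^{-1}\|_F\le\frac{\|\Delta v\|}{s_k}+\frac{\|\Delta\|_F}{s_{k-1}},$$
where the last term is absent for $k=1$.

That term and the shift $x$ change the tail only by $o(1/t)$. By dominated convergence, the limit is a positive multiple of $\mathbb E\|\Delta v\|$, and hence of $\mathbb E\|\Delta g\|$. The uniform bound follows from $\|\Delta\Gamma^{-1}\|_F\le\|\Delta\|_F/s_k$. $\square$

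Pointwise, $|\operatorname{div}\Phi|$ can be as large as $\sqrt q\,\|\mathrm D\Phi\|_F$. The last lemma removes the factor $\sqrt q$ in distribution. It uses an obstacle problem in place of the Calderón–Zygmund decomposition. We recall this idea from the dimension-free weak-type bound for the Riesz transform of Ouyang et al. (2026), and we prove the version we need in full.

**Lemma 5** (Dimension-Free Weak-Type Bound). *For smooth $\Phi:\mathbb T^q\to\mathbb R^q$, uniform $\theta$ and $\lambda>0$,*
$$\mathbb P\big(|\operatorname{div}\Phi(\theta)|>\lambda\big)\le\frac2\lambda\,\mathbb E\|\mathrm D\Phi(\theta)\|_F .$$

*Proof.* Integrals are with respect to the uniform probability measure, and $|\cdot|$ is the Frobenius norm. Put $E=\mathrm D\Phi$, which has mean zero. Minimize the convex functional
$$\int\Big(\tfrac12|\nabla u|^2+\lambda|u|-\langle E,u\rangle\Big)$$
over $u\in H^1(\mathbb T^q;\mathbb R^{q\times q})$. It is coercive by Poincaré's inequality, since the middle term controls the mean of $u$. So a minimizer exists. Its optimality condition is
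$$-\nabla^2u+\mu=E,\qquad|\mu|\le\lambda,\qquad\mu=\lambda u/|u|\ \text{ on }\mathcal O=\{u\ne0\},$$
where $\nabla^2$ is the Laplacian. Thus $u\in H^2$.

The weak derivatives of a Sobolev function vanish almost everywhere on its zero set. Applying this twice, all second derivatives of $u$ vanish almost everywhere off $\mathcal O$. In particular, $\mu=E$ there.

Test the equation against $u/\sqrt{|u|^2+\eta}$. The Laplacian term is nonnegative, because this expression is the gradient of a convex function of $u$. Letting $\eta\to0$ gives $\lambda\,\mathbb P(\mathcal O)\le\int_{\mathcal O}|E|$. It follows that
$$\int|\mu|\le\int|E|,\qquad\int|\mu|^2\le\lambda\int|E| .$$

Let $\mathcal T$ map a matrix field $B$ to the scalar function with Fourier coefficients $k^\top\hat B(k)k/\|k\|^2$ for $k\in\mathbb Z^q\setminus\{0\}$, and $0$ at $k=0$. By Parseval's identity, $\mathcal T$ is a contraction in $L^2$. Comparing Fourier coefficients gives
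$$\operatorname{div}\Phi=\mathcal TE=\mathcal T\mu-\sum_{i,j}\partial_i\partial_ju_{ij}.$$
So $\operatorname{div}\Phi=\mathcal T\mu$ almost everywhere off $\mathcal O$. By Chebyshev's inequality,
$$\mathbb P(|\operatorname{div}\Phi|>\lambda)\le\mathbb P(\mathcal O)+\lambda^{-2}\int|\mu|^2\le\frac2\lambda\int|E| .\qquad\square$$
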